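# A Note on When Weakly Correlated Gaussian Measurements Beat the Donoho–Tanner Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a vector of $\mathbb{R}^N$ with a random support of density $\varepsilon$ and random signs be measured by an $m\times N$ Gaussian matrix whose independent rows have covariance $\Sigma$. For $\Sigma=I$, recovery via $\ell_1$-minimization requires $m\approx\alpha N$, where $\alpha=\alpha(\varepsilon)$ is the Donoho–Tanner threshold. We find a critical value $\alpha_*\approx0.1304$. If $\alpha<\alpha_*$, slightly correlating the columns in pairs strictly lowers the threshold. If $\alpha>\alpha_*$, no covariance matrix lowers it within a dimension-free neighborhood of the identity in the maximum row sum norm. We also show that, as $\varepsilon\to1$, the quantity $1-\alpha$ is optimal to leading order among all real matrices.

The subject of this note is the number of measurements needed to recover a sparse vector $\mathbf{x}\in\mathbb{R}^N$ as the unique solution of

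$$(\mathrm{P}_1)\qquad \underset{\mathbf{z}\in\mathbb{R}^N}{\text{minimize}}\ \|\mathbf{z}\|_1\qquad\text{subject to } A\mathbf{z}=A\mathbf{x},$$

where $A$ is a real $m\times N$ matrix. The usual guarantees ask small sets of columns of $A$ to be nearly orthonormal. For instance, Foucart [10] proved that all $s$-sparse vectors are recovered when the restricted isometry constant satisfies $\delta_{2s}<3/(4+\sqrt6)$. Cai and Zhang [5] later reached $\delta_{2s}<1/\sqrt2$, which is sharp by the examples of Davies and Gribonval [7]. In all these results, correlation between columns is a defect to be tolerated. They do not tell us whether it actually costs measurements.

This question can be made exact for typical vectors. Throughout, we fix $0<\varepsilon<1$ and assume that the signs $\sigma_i=\operatorname{sgn}(x_i)$ are independent of each other and of $A$, with

$$\mathbb{P}(\sigma_i=1)=\mathbb{P}(\sigma_i=-1)=\varepsilon/2,\qquad \mathbb{P}(\sigma_i=0)=1-\varepsilon .$$

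The magnitudes of the nonzero entries play no role. Recovery *succeeds* if $\mathbf{x}$ is the unique solution of $(\mathrm{P}_1)$, and *with high probability* means with probability tending to one as $N\to\infty$. For a matrix $G$ with independent standard Gaussian entries, the transition from failure to success occurs at $m/N=\alpha$, where

$$\alpha:=\min_{\tau\ge0}\Big[\varepsilon(1+\tau^2)+(1-\varepsilon)\,\mathbb{E}(|z|-\tau)_+^2\Big],\qquad z\sim\mathcal N(0,1). \tag{1}$$

This is the weak threshold of Donoho and Tanner [8, 9], in the form found in [19, 2]. The same threshold holds for wide classes of matrices with independent entries [4, 16]. It is predicted for rotationally invariant ensembles [13] and observed for many deterministic matrices [15]. The polytopes of Barvinok, Lee, and Novik [3] yield matrices that outperform $G$ when $N$ is enormous compared to the sparsity, but they do not apply at a fixed density.

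We study the matrices $A=G\Sigma^{1/2}$, where $\Sigma$ is positive definite. For such matrices, $\ell_1$ methods have been described through $N$-dimensional variational or fixed point problems [6, 12]. Huang [12] showed that the transition then depends on the sign pattern. Takeda and Kabashima [20] found with the replica method that certain one-dimensional correlations are slightly harmful. We determine the effect of all sufficiently weak correlations and show that it changes sign at an explicit point of the Donoho–Tanner curve.

From now on, $\tau$ is the minimizer in (1), and

$$t:=\tau^2,\qquad \beta:=1-\alpha,\qquad \|M\|:=\max_i\sum_j|M_{ij}|.$$

The critical value is $\alpha_*:=1-t_*/3\approx0.1304$, where $t_*\approx2.6087$ is the positive solution of

$$\sum_{k\ge2}\frac{(k-1)\,t_*^k}{(2k+1)!!}=1. \tag{2}$$

It corresponds to $\varepsilon\approx0.027$. The first six terms of (2) already give $t_*<2.61$, hence $\alpha_*>0.13$.

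**Theorem 1.** *Let $A=G\Sigma^{1/2}$.*

1) *If $\alpha<\alpha_*$, there exist $\alpha'<\alpha$ and block diagonal matrices $\Sigma$, with blocks of size at most two, such that recovery succeeds with high probability for $m\ge\alpha'N$. These matrices can be taken arbitrarily close to $I$, with $\alpha'$ depending on the choice.*

2) *If $\alpha>\alpha_*$, there exists $\rho>0$, depending only on $\varepsilon$, with the following property. For every $\alpha'<\alpha$ and every sequence of covariance matrices with $\|\Sigma-I\|\le\rho$, recovery fails with high probability for $m\le\alpha'N$.*

The second part is local, although it assumes no block structure. At the dense end of the curve, where $1-\alpha=\frac2\pi(1-\varepsilon)^2+O((1-\varepsilon)^4)$, we can match the leading term with no assumption on the matrix.

**Theorem 2.** *Let $\varepsilon>3/5$. If recovery succeeds with high probability for a sequence of real $m\times N$ matrices, deterministic or random, then*

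$$\limsup_{N\to\infty}\Big(1-\frac mN\Big)\le\frac2\pi\,\frac{(1-\varepsilon)^2}{\big(1-\frac52(1-\varepsilon)\big)^2}.$$

Theorem 1 rests on two propositions. To state them, we set

$$Y:=(\Sigma-I)(\beta I+\alpha\Sigma)^{-1},\qquad \Delta(\Sigma):=\sum_iY_{ii}^2,\qquad \Theta(\Sigma):=\sum_{i\ne j}\Sigma_{ij}^4,\qquad \kappa:=\frac{\alpha^2t\,(3\beta-t)}{12}.$$

We call $\Sigma$ *balanced* if $\Delta(\Sigma)=0$. This condition takes the place of the usual normalization of the columns. The first proposition says that balanced correlations move the transition by about $\kappa\,\Theta(\Sigma)$.

**Proposition 3.** *For every $\theta>0$, there exists $\rho=\rho(\varepsilon,\theta)>0$ such that the following holds for every $\xi>0$ and every sequence $A=G\Sigma^{1/2}$ with $\|\Sigma-I\|\le\rho$.*

1) *Recovery fails with high probability if $m\le(\alpha-\xi)N+(\kappa-\theta)\Theta(\Sigma)$.*

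2) *If $\Sigma$ is balanced, recovery succeeds with high probability if $m\ge(\alpha+\xi)N+(\kappa+\theta)\Theta(\Sigma)$.*

The second proposition contains the main work. Let $K_{\boldsymbol\sigma}$ be the face of the cube $[-\tau,\tau]^N$ on which $u_i=\tau\sigma_i$ whenever $\sigma_i\neq0$. With $\mathbf g\sim\mathcal N(0,\Sigma)$ independent of $\boldsymbol\sigma$, define

$$F(\Sigma):=\mathbb{E}\min_{\mathbf u\in K_{\boldsymbol\sigma}}(\mathbf g-\mathbf u)^\top\Sigma^{-1}(\mathbf g-\mathbf u). \tag{3}$$

Note that $F(I)=\alpha N$. Below, $C$ denotes constants that depend only on $\varepsilon$.

**Proposition 4.** *There exists $\rho_0=\rho_0(\varepsilon)>0$ such that, for all $N$ and all $\Sigma$ with $\|\Sigma-I\|\le\rho_0$,*

$$\Big|F(\Sigma)-\alpha N-\frac{\alpha t}{4}\Delta(\Sigma)-\kappa\,\Theta(\Sigma)\Big|\le C\,\|\Sigma-I\|^{1/2}\big(\Delta(\Sigma)+\Theta(\Sigma)\big).$$

Thus the terms of orders two and three in the off-diagonal entries of $Y$ cancel, and only one kind of term survives at order four. The error is small relative to the surviving terms, uniformly in $N$.

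We first record some facts about a single coordinate. Let $z\sim\mathcal N(0,1)$, with density $\varphi$, be independent of a sign $\sigma$. Let $u$ be the point of $K_\sigma\subset\mathbb R$ closest to $z$, and put

$$h:=z-u,\qquad \chi:=\frac{dh}{dz}=\mathbf 1_{\{\sigma\ne0\text{ or }|z|>\tau\}},\qquad \zeta:=\chi-\alpha,\qquad f:=\chi-hu .$$

When $\chi=0$, we have $h=f=0$. When $\chi=1$, we have $u=\pm\tau$, and on this event the variable $y:=hu/\tau$ has the unnormalized density

$$\big(\varepsilon+2(1-\varepsilon)\mathbf 1_{\{y>0\}}\big)\,\varphi(y+\tau).$$

Let $M_k$ be the moments of this density. The optimality of $\tau$ in (1) reads $\varepsilon\tau=(1-\varepsilon)\mathbb E(|z|-\tau)_+$, which means $M_1=0$. The value of the minimum is $M_2=\alpha$. Integration by parts gives

$$M_1+\tau M_0=2(1-\varepsilon)\varphi(\tau),\qquad M_{k+1}=kM_{k-1}-\tau M_k\quad(k\ge1).$$

It follows that

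$$(M_0,\ldots,M_5)=\alpha\,\big(1,\ 0,\ 1,\ -\tau,\ 3+t,\ -\tau(7+t)\big),\qquad \tau\alpha=2(1-\varepsilon)\varphi(\tau). \tag{4}$$

Since $\mathbb E(h+u)^2=1$, we obtain in particular

$$\mathbb E\,\zeta=0,\qquad \mathbb E\,h^2=\alpha,\qquad \mathbb E\,hu=0,\qquad \mathbb E\,u^2=\beta. \tag{5}$$

**Proof of Theorem 1.** We begin with the sign of $\kappa$. We have $\beta=\mathbb P(\chi=0)=2(1-\varepsilon)\int_0^\tau\varphi$, so (4) gives

$$\frac\beta\alpha=\frac{\tau}{\varphi(\tau)}\int_0^\tau\varphi=\sum_{k\ge0}\frac{t^{k+1}}{(2k+1)!!}.$$

Hence $\alpha$ is a decreasing function of $t$. Letting $t\to0$ here and in (4) also yields the expansion quoted before Theorem 2. Furthermore,

$$3\beta-t=\alpha\Big[(3-t)\frac\beta\alpha-t\Big]=2\alpha t\Big[1-\sum_{k\ge2}\frac{(k-1)\,t^k}{(2k+1)!!}\Big].$$

This vanishes exactly at $t=t_*$, where $\beta=t_*/3$. Therefore $\kappa$ has the sign of $\alpha-\alpha_*$.

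If $\alpha>\alpha_*$, the first part of Proposition 3 with $\theta=\kappa$ gives the result. If $\alpha<\alpha_*$, we build $\Sigma$ from copies of the block

$$\frac1{1-\alpha^2r^2}\begin{bmatrix}1+\alpha\beta r^2&r\\ r&1+\alpha\beta r^2\end{bmatrix},\qquad\text{for which}\quad Y=\begin{bmatrix}0&r\\ r&0\end{bmatrix},$$

adding a diagonal entry $1$ when $N$ is odd. This matrix is balanced, and $\Theta(\Sigma)\ge(N-1)r^4$. For every sufficiently small $r>0$, the second part of Proposition 3 applies with $\theta=|\kappa|/2$ and $\xi=|\kappa|r^4/8$. It gives the result with $\alpha'=\alpha-|\kappa|r^4/4$. □

The cancellations in Proposition 4 come from the exact formula below. Changing variables from the data to a solution and a subgradient is a known device for the Lasso, see Zhou [21]. What we add is a factorization of the resulting density that matches the four identities (5). We write $p_S$ for the density of $\mathcal N(0,S)$. The vectors $\mathbf z,\mathbf h,\mathbf u,\boldsymbol\chi,\boldsymbol\zeta,\mathbf f$ are made of $N$ independent copies of the coordinate described above.

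**Lemma 5.** *For every positive definite $\Sigma$, one has $F(\Sigma)=\mathbb E\big[L\sum_if_i\big]$, where*

$$L:=\det\big(I+Y\operatorname{diag}\boldsymbol\zeta\big)\ \frac{p_{\alpha I-\alpha^2Y}(\mathbf h)}{p_{\alpha I}(\mathbf h)}\ \frac{p_{\beta I+\beta^2Y}(\mathbf u)}{p_{\beta I}(\mathbf u)} .$$

**Proof.** Fix $\boldsymbol\sigma$. A point $\mathbf u\in K_{\boldsymbol\sigma}$ is the minimizer in (3) if and only if $\mathbf h:=\Sigma^{-1}(\mathbf g-\mathbf u)$ lies in the normal cone of $K_{\boldsymbol\sigma}$ at $\mathbf u$. Equivalently, $\mathbf u$ is the Euclidean projection of $\mathbf z:=\mathbf h+\mathbf u$ onto $K_{\boldsymbol\sigma}$. Consequently,

$$\mathbf z\mapsto\mathbf g=\Sigma\,\mathbf h(\mathbf z)+\mathbf u(\mathbf z)$$

is a piecewise affine bijection of $\mathbb R^N$. With $X:=\operatorname{diag}\boldsymbol\chi$, its Jacobian matrix is

$$J=\Sigma X+I-X=(\beta I+\alpha\Sigma)(I+Y\operatorname{diag}\boldsymbol\zeta).$$

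The determinant of $J$ is a principal minor of $\Sigma$, so it is positive.

The minimum in (3) equals $\langle\mathbf g,\mathbf h\rangle-\langle\mathbf u,\mathbf h\rangle$. As a function of $\mathbf g$, the vector $\mathbf h$ is Lipschitz with derivative $XJ^{-1}$. Since $J(I-X)=I-X$, we have

$$\operatorname{tr}(\Sigma XJ^{-1})=N-\operatorname{tr}\big(J^{-1}(I-X)\big)=\sum_i\chi_i .$$

Gaussian integration by parts now shows that $F(\Sigma)$ is the mean of $\sum_if_i$ when $\mathbf g\sim\mathcal N(0,\Sigma)$. In that case, the density of $\mathbf z$ with respect to $\mathcal N(0,I)$ is

$$\frac{\det J}{\sqrt{\det\Sigma}}\,\exp\Big(-\frac12\mathbf h^\top(\Sigma-I)\mathbf h-\frac12\mathbf u^\top(\Sigma^{-1}-I)\mathbf u\Big). \tag{6}$$

This equals $L$, because $I-\alpha Y=(\beta I+\alpha\Sigma)^{-1}$ and $I+\beta Y=\Sigma(\beta I+\alpha\Sigma)^{-1}$. □

**Proof of Proposition 3.** We use Proposition 4, whose proof comes next. The event $\boldsymbol\sigma=0$ has vanishing probability and is discarded. Recovery succeeds if and only if $\ker A$ meets the cone

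$$D:=\Big\{\mathbf v:\ \sum_i\sigma_iv_i+\sum_{i:\,\sigma_i=0}|v_i|\le0\Big\} \tag{7}$$

only at the origin, that is, if and only if $\ker G\cap\Sigma^{1/2}D=\{0\}$. The polar cone of $\Sigma^{1/2}D$ is $\bigcup_{\lambda\ge0}\lambda\Sigma^{-1/2}K_{\boldsymbol\sigma}$. With $\mathbf w\sim\mathcal N(0,I)$, the statistical dimension of $\Sigma^{1/2}D$ is therefore

$$d(\boldsymbol\sigma)=\mathbb E_{\mathbf w}\min_{\lambda\ge0}Z_\lambda,\qquad Z_\lambda:=\operatorname{dist}\big(\mathbf w,\lambda\Sigma^{-1/2}K_{\boldsymbol\sigma}\big)^2 .$$

We invoke [2, Theorem I]. Given $\boldsymbol\sigma$, recovery succeeds with probability at least $1-4e^{-a^2/8}$ if $m\ge d(\boldsymbol\sigma)+a\sqrt N$, and it fails with at least this probability if $m\le d(\boldsymbol\sigma)-a\sqrt N$. It thus suffices to bound $d(\boldsymbol\sigma)$ up to $o(N)$.

For $\lambda>0$, we have $\mathbb EZ_\lambda=F(\lambda^{-2}\Sigma)$. We claim that

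$$\operatorname{Var}Z_\lambda\le CN\qquad\text{when }\lambda\le2\text{ and }\|\Sigma-I\|\le1/2. \tag{8}$$

Indeed, $\mathbb EZ_\lambda\le CN$, and the Gaussian Poincaré inequality bounds the variance with respect to $\mathbf w$ by $4\mathbb E_{\mathbf w}Z_\lambda$. Next, let $\mathbf u\in K_{\boldsymbol\sigma}$ be optimal and put $\mathbf b:=\Sigma^{-1/2}(\mathbf w-\lambda\Sigma^{-1/2}\mathbf u)$, so that $\|\mathbf b\|_2^2\le2Z_\lambda$. If $\sigma_i$ is resampled, feasibility is restored by moving $u_i$ by at most $2\tau$. Hence $Z_\lambda$ increases by at most $C(|b_i|+1)$. By the Efron–Stein inequality, the variance with respect to $\boldsymbol\sigma$ is at most $C\,\mathbb E_{\boldsymbol\sigma}(Z_\lambda+N)$. Averaging and adding the two bounds proves (8).

For the second part, note that $d(\boldsymbol\sigma)\le\mathbb E_{\mathbf w}Z_1$. By (8), the right-hand side is $F(\Sigma)+o(N)$ in probability. If $\Sigma$ is balanced and $\rho$ is small, Proposition 4 gives $F(\Sigma)\le\alpha N+(\kappa+\theta)\Theta(\Sigma)$, as required.

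For the first part, we must control all values of $\lambda$. Since $\Theta(\lambda^{-2}\Sigma)=\lambda^{-8}\Theta(\Sigma)$, Proposition 4 provides a small $\omega=\omega(\varepsilon,\theta)>0$ such that

$$F(\lambda^{-2}\Sigma)\ge\alpha N+\frac{\alpha t}8\Delta(\lambda^{-2}\Sigma)+(\kappa-\theta)\Theta(\Sigma)\qquad\text{when }|\lambda-1|\le\omega,\ \rho\le\omega. \tag{9}$$

The matrix $Y$ associated with $\lambda^{-2}\Sigma$ is within $C\rho$ of $\frac{1-\lambda^2}{\alpha+\beta\lambda^2}I$. Taking $\rho$ much smaller than $\omega$, we get $\Delta(\lambda^{-2}\Sigma)\ge\omega^2N$ for $\lambda=1\pm\omega$. On the other hand, $\Theta(\Sigma)\le\rho^4N$ and $F(\Sigma)\le\alpha N+C\rho^2N$. For small $\rho$, (8) and (9) therefore imply that $Z_{1-\omega}>Z_1$ and $Z_{1+\omega}>Z_1$ with high probability. As $Z_\lambda$ is convex in $\lambda$, its minimum is then attained in $[1-\omega,1+\omega]$.

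The function $\lambda\mapsto\sqrt{Z_\lambda/N}$ is $C$-Lipschitz. Applying (8) and (9) on a fine grid of this interval, we obtain with high probability

$$\min_{\lambda\ge0}Z_\lambda\ge(\alpha-\xi/4)N+(\kappa-\theta)\Theta(\Sigma).$$

By Markov's inequality, this event has conditional probability $1-o(1)$ for all $\boldsymbol\sigma$ outside a set of probability $o(1)$. Since $Z_\lambda\ge0$, these $\boldsymbol\sigma$ satisfy $d(\boldsymbol\sigma)\ge(\alpha-\xi/2)N+(\kappa-\theta)\Theta(\Sigma)$ for large $N$. □

**Proof of Proposition 4.** We regard $F$ as a function of the entries $Y_{ij}$, $i\le j$, through $\Sigma=(I+\beta Y)(I-\alpha Y)^{-1}$, and we expand it over graphs. The argument is in the spirit of Plefka's expansion [17].

By (6), $F$ is a finite sum of integrals over fixed polyhedra, in which $\mathbf u$ is bounded and the integrand has Gaussian decay in $\mathbf h$. So $F$ is real analytic for $\|Y\|<1$, and it may be differentiated under the expectation. Let

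$$P_k(h):=\mathbb E_\gamma(h+\mathrm i\sqrt\alpha\,\gamma)^k,\qquad Q_l(u):=\mathbb E_\gamma(u+\mathrm i\sqrt\beta\,\gamma)^l,\qquad\gamma\sim\mathcal N(0,1),$$

be the monic Hermite polynomials of variances $\alpha$ and $\beta$. The Taylor series of $p_{aI+S}$ in $S$ is $\exp\big(\frac12\sum S_{ij}\partial_i\partial_j\big)p_{aI}$, which is the multivariate Mehler formula [18]. The Taylor series of $L$ is therefore obtained from that of

$$\det(I+Y\operatorname{diag}\boldsymbol\zeta)\,\exp\Big(\frac12\mathbf u^\top Y\mathbf u-\frac12\mathbf h^\top Y\mathbf h\Big) \tag{10}$$

by replacing each power $h_i^k$ with $P_k(h_i)$ and each power $u_i^l$ with $Q_l(u_i)$.

We identify a nonconstant monomial $Y^\Gamma=\prod_eY_e^{n_e}$ with a multigraph $\Gamma$ without isolated vertices, in which diagonal entries are loops. Let $v$ be its number of vertices, $n$ its number of edges, and $d_i$ its degrees, with a loop counting twice. The coefficient of $Y^\Gamma$ in $L$ is a linear combination of products

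$$\prod_iP_{k_i}(h_i)\,Q_{l_i}(u_i)\,\zeta_i^{j_i},\qquad j_i\in\{0,1\},\qquad k_i+l_i+2j_i=d_i. \tag{11}$$

Let $a(\Gamma)$ be the coefficient of $Y^\Gamma$ in $F$. The function $F-\alpha N$ vanishes at $Y=0$ and is additive over diagonal blocks. Hence $a(\Gamma)=0$ unless $\Gamma$ is connected, and $a(\Gamma)$ can be computed on the vertex set of $\Gamma$ alone.

Now multiply (11) by one of the variables $f_i$ and take the expectation, which factors over the vertices. The symmetry $(\sigma,z)\mapsto(-\sigma,-z)$ shows that a vertex of odd degree contributes zero. By (5), a vertex of degree two contributes zero unless it carries the factor $f_i$. We may thus restrict to *admissible* graphs, namely connected graphs with even degrees and at most one vertex of degree two. They satisfy

$$n\ge2v-1. \tag{12}$$

Give weight two to each loop and weight one to every other edge, and let $w$ be the total weight. There are four kinds of admissible graphs with $w\le4$, represented by $Y_{11}$, $Y_{11}^2$, $Y_{11}Y_{12}^2$, and $Y_{12}^4$. We compute their coefficients from the following table.

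| $T$ | $\mathbb E[T]/\alpha$ | $\mathbb E[fT]/\alpha$ |
|---|---|---|
| $P_2$ | $0$ | $t+\beta$ |
| $P_1Q_1$ | $0$ | $-t$ |
| $Q_2$ | $0$ | $t-\beta$ |
| $\zeta$ | $0$ | $\beta$ |
| $P_4$ | $3\beta+t$ | $t^2+2t+6\beta t+3\beta^2$ |
| $P_3Q_1$ | $-t$ | $-t(1+t+3\beta)$ |
| $P_2Q_2$ | $t-\beta$ | $t^2-\beta^2$ |
| $P_1Q_3$ | $0$ | $-t(t-3\beta)$ |
| $Q_4$ | $-3(t-\beta)$ | $t^2-6\beta t+3\beta^2$ |
| $\zeta P_2$ | $\beta$ | $\beta(t+\beta)$ |
| $\zeta P_1Q_1$ | $0$ | $-\beta t$ |
| $\zeta Q_2$ | $t-\beta$ | $\beta(t-\beta)$ |

For the middle column, (4) and $\mathbb E(h+u)^4=3$ give

$$\mathbb Eh^4=(3+t)\alpha,\quad \mathbb Eh^3u=-t\alpha,\quad \mathbb Eh^2u^2=\mathbb E\chi u^2=t\alpha,\quad \mathbb Ehu^3=0,\quad \mathbb Eu^4=3\beta-3t\alpha .$$

For the last column, we use $f\zeta=\beta f$ and $\mathbb E[fh^ku^l]=\tau^l(M_k-\tau M_{k+1})$ for even $k+l$.

The coefficient of $Y_{11}$ in $L$ is $\zeta+(Q_2-P_2)/2$. Its coefficient in $F$ is thus $\alpha(\beta-\beta)=0$.

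The coefficient of $Y_{11}^2$ in $L$ is $(P_4-2P_2Q_2+Q_4)/8+\zeta(Q_2-P_2)/2$. Its coefficient in $F$ is thus

$$\alpha\Big[\frac{2t+8\beta^2}8-\beta^2\Big]=\frac{\alpha t}4 .$$

The coefficient of $Y_{11}Y_{12}^2$ in (10) is

$$\frac12\Big(\zeta_1+\frac{u_1^2-h_1^2}2\Big)(u_1u_2-h_1h_2)^2-\zeta_1\zeta_2\,\frac{u_1^2-h_1^2}2 .$$

Only $f_2$ can contribute, and the coefficient in $F$ is

$$\frac{\alpha^2}2\Big[-\beta(t+\beta)+t^2-(t-\beta)^2-\beta(t-2\beta)\Big]=0 .$$

The coefficient of $Y_{12}^4$ in (10) is $\frac1{24}(u_1u_2-h_1h_2)^4-\frac12\zeta_1\zeta_2(u_1u_2-h_1h_2)^2$. Each of $f_1$ and $f_2$ contributes

$$\begin{aligned}
\frac{\alpha^2}{24}\Big[&(3\beta+t)(t^2+2t+6\beta t+3\beta^2)-4t^2(1+t+3\beta)+6(t-\beta)(t^2-\beta^2)\\
&-3(t-\beta)(t^2-6\beta t+3\beta^2)-12\beta^2(t+\beta)-12\beta(t-\beta)^2\Big]=\frac{\alpha^2}{24}\,(6\beta t-2t^2)=\kappa .
\end{aligned}$$

Altogether, the graphs with $w\le4$ contribute

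$$\frac{\alpha t}4\sum_iY_{ii}^2+\kappa\sum_{i\ne j}Y_{ij}^4 . \tag{13}$$

We now bound the contribution of the graphs with $w\ge5$. In the determinant in (10), a monomial with $n$ edges has multiplicities at most two and arises from at most $2^n$ permutations. The numerical coefficients of the determinant are therefore dominated by those of $\exp(4\sum_eY_e)$. Likewise, those of the exponential in (10) are dominated by those of $\exp(2\sum_eY_e)$. So, for a given $\Gamma$, the coefficients of the products (11) have absolute sum at most $6^n/\prod_en_e!$.

Since $|u|\le\tau$ and $|h|\le|z|+\tau$, we have $\mathbb E\big[(1+|f|)|P_kQ_l|\big]\le C^dd^{d/2}$ whenever $k+l\le d$ and $d\ge1$. For an admissible graph, it follows that

$$|a(\Gamma)|\le C^n\,\frac{\prod_i(d_i/2-1)!}{\prod_en_e!}. \tag{14}$$

The factorials are absorbed by counting Euler circuits. By the BEST theorem [1], an Eulerian orientation of $\Gamma$ has at least $\prod_i(d_i/2-1)!$ Euler circuits that start with a prescribed edge. A given sequence of vertices arises from at most $\prod_en_e!$ of them.

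Define the *size* $\mu_e$ of an edge to be $|Y_e|^{1/2}$ for a loop and $|Y_e|$ otherwise, and prescribe as first edge one of largest size in $\Gamma$. Then (14) gives

$$|a(\Gamma)\,Y^\Gamma|\le C^n\sum|Y_{i_0i_1}Y_{i_1i_2}\cdots Y_{i_{n-1}i_n}|, \tag{15}$$

where the sum runs over the closed walks that trace $\Gamma$ and start with this edge. Different graphs give different walks.

Call a step a *return* if it ends at a vertex already visited. All loops are returns, and exactly $v-1$ steps are not returns. The set consisting of the first step and the returns has weight $w-v+1$ if the first step is a loop, and weight $w-v+2$ otherwise. We claim that this weight is at least four. For $v\le2$, this follows from $w\ge5$. For $v\ge3$, (12) gives $w\ge2v-1$, and $w\ge2v$ if there is a loop, so the weight is at least $v+1$. In each walk, we can therefore select the first step and at most three further returns, with total weight at least four.

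Put $\varrho:=\|Y\|<1$, so that all sizes are at most $\sqrt\varrho$. Fix $n$ and the first step $e$. There are at most $(1+n^2)^3$ ways to specify the positions of the selected returns and the earlier positions to which they return. The selected steps contribute a factor at most $\mu_e^4$. We sum over the endpoints of the other steps, from the last one to the first, and each sum gives a factor at most $\varrho$. There are at least $n-4$ such steps. If there is none, the selected steps have weight $w\ge5$ and contribute at most $\mu_e^4\sqrt\varrho$. Hence, for $\varrho$ below a constant depending only on $\varepsilon$,

$$\begin{aligned}
\sum_{\Gamma:\,w\ge5}|a(\Gamma)\,Y^\Gamma|&\le2\sum_e\mu_e^4\ \sum_{n\ge1}C^n(1+n^2)^3\varrho^{\max(1,\,n-4)/2}\\
&\le C\sqrt\varrho\,\Big(\sum_iY_{ii}^2+\sum_{i\ne j}Y_{ij}^4\Big).
\end{aligned} \tag{16}$$

In particular, the Taylor series converges absolutely on a ball whose radius does not depend on $N$. By analytic continuation along rays, it represents $F$ inside this ball.

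It remains to return from $Y$ to $\Sigma$. Let $E:=\Sigma-I$, so that $Y=E(I+\alpha E)^{-1}$ and $\|Y\|\le2\|E\|$ for $\|E\|\le1/2$. Let $E_0$ be the diagonal part of $E$. The diagonal matrix $Y_0:=E_0(I+\alpha E_0)^{-1}$ satisfies

$$Y-Y_0=(I+\alpha E)^{-1}(E-E_0)(I+\alpha E_0)^{-1}.$$

For symmetric $M$, the quantity $\|M\|$ bounds the operator norm of $M$ on $\ell_1$ and on $\ell_\infty$, hence on $\ell_4$. In the entrywise $\ell_4$-norm, $Y-Y_0$ therefore differs from $E-E_0$ by at most $C\|E\|\,\Theta(\Sigma)^{1/4}$. Restricting to the off-diagonal entries gives

$$\Big|\sum_{i\ne j}Y_{ij}^4-\Theta(\Sigma)\Big|\le C\|E\|\,\Theta(\Sigma).$$

Together with (13) and (16), this completes the proof. □

**Proof of Theorem 2.** Fix a matrix $A$ with $m<N$, and let $p$ be its probability of failure. Put $d:=\dim\ker A\ge N-m$ and $q:=\sqrt{d/N}$. By Lewis' theorem [14] for subspaces of $\ell_1^N$, there are numbers $c_i\ge0$ and unit vectors $\mathbf b_i\in\mathbb R^d$ such that

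$$\ker A=\big\{(c_i\langle\mathbf b_i,\mathbf y\rangle)_{i\le N}:\ \mathbf y\in\mathbb R^d\big\},\qquad\sum_ic_i\mathbf b_i\mathbf b_i^\top=I .$$

In particular, $\sum_ic_i=d$. We set

$$a_j:=\min\Big(\sqrt{c_j},\frac{3q}2\Big),\qquad\mathbf y:=\sum_j\sigma_ja_j\mathbf b_j,\qquad v_i:=c_i\langle\mathbf b_i,\mathbf y\rangle,\qquad W:=\sum_i\sigma_iv_i-\sum_{i:\,\sigma_i=0}|v_i| .$$

If recovery succeeds, the criterion (7) applied to $-\mathbf v\in\ker A$ shows that $W\le0$. Moreover,

$$\mathbb E\langle\mathbf b_i,\mathbf y\rangle^2\le\sum_jc_j\langle\mathbf b_i,\mathbf b_j\rangle^2=1,$$

so that $\mathbb EW^2\le d^2$. The Cauchy–Schwarz inequality then gives $\mathbb EW\le d\sqrt p$.

To bound $\mathbb EW$ from below, we use the tangent line of $c^{3/2}$ at $c=q^2$. It yields $c_ia_i\ge(3qc_i-q^3)/2$, whence

$$\mathbb E\sum_i\sigma_iv_i=\varepsilon\sum_ic_ia_i\ge\varepsilon qd .$$

Given $\sigma_i=0$, the variable $\langle\mathbf b_i,\mathbf y\rangle$ is a sum of independent centered variables $X_j$, with $|X_j|\le3q/2$ and total variance at most one. By the mean central limit theorem [11], the Wasserstein-1 distance from such a sum to the centered Gaussian of the same variance is at most $\sum\mathbb E|X_j|^3/\sum\mathbb EX_j^2\le3q/2$, the case of zero variance being trivial. Its absolute mean is therefore at most $\sqrt{2/\pi}+3q/2$. Combining these estimates and dividing by $d$, we obtain

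$$\varepsilon q-(1-\varepsilon)\Big(\sqrt{\frac2\pi}+\frac{3q}2\Big)\le\sqrt p .$$

Since $q\ge\sqrt{1-m/N}$ and $\varepsilon>3/5$, this implies

$$\sqrt{1-\frac mN}\,\Big(1-\frac52(1-\varepsilon)\Big)\le\sqrt{\frac2\pi}\,(1-\varepsilon)+\sqrt p .$$

For a random matrix, the same inequality follows by averaging and Jensen's inequality. Letting $p\to0$ concludes the proof. □

**Remark.** The first part of Theorem 1 also applies to a fixed vector. The cone (7) shrinks when entries of $\boldsymbol\sigma$ are set to zero. Hence, after a uniformly random signed permutation of the columns of $A$, any given vector with at most $\varepsilon'N$ nonzero entries, $\varepsilon'<\varepsilon$, is recovered with high probability from $\alpha'N$ measurements. For $\varepsilon'$ close to $\varepsilon$, we still have $\alpha'<\alpha(\varepsilon')$.

The saving proved here is small, of order $|\kappa|r^4N$ for a correlation $r$. We have not settled the boundary case $\alpha=\alpha_*$. Nor have we decided whether strongly correlated or non-Gaussian matrices can beat the threshold for a fixed $\alpha>\alpha_*$, since Theorem 2 only rules out a gain of leading order as $\varepsilon\to1$.

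**References**

[1] van Aardenne-Ehrenfest, T. and N. G. de Bruijn, Circuits and trees in oriented linear graphs, Simon Stevin, 28(1951), 203–217.

[2] Amelunxen, D., M. Lotz, M. B. McCoy, and J. A. Tropp, Living on the edge: phase transitions in convex programs with random data, Inf. Inference, 3(2014), 224–294.

[3] Barvinok, A., S. J. Lee, and I. Novik, Centrally symmetric polytopes with many faces, Israel J. Math., 195(2013), 457–472.

[4] Bayati, M., M. Lelarge, and A. Montanari, Universality in polytope phase transitions and message passing algorithms, Ann. Appl. Probab., 25(2015), 753–822.

[5] Cai, T. T. and A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, IEEE Trans. Inf. Theory, 60(2014), 122–132.

[6] Celentano, M., A. Montanari, and Y. Wei, The Lasso with general Gaussian designs with applications to hypothesis testing, Ann. Statist., 51(2023), 2194–2220.

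[7] Davies, M. and R. Gribonval, Restricted isometry constants where $\ell_p$ sparse recovery can fail for $0<p\le1$, IEEE Trans. Inf. Theory, 55(2009), 2203–2214.

[8] Donoho, D. L., High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension, Discrete Comput. Geom., 35(2006), 617–652.

[9] Donoho, D. L. and J. Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, J. Amer. Math. Soc., 22(2009), 1–53.

[10] Foucart, S., A note on guaranteed sparse recovery via $\ell_1$-minimization, Appl. Comput. Harmon. Anal., 29(2010), 97–103.

[11] Goldstein, L., Bounds on the constant in the mean central limit theorem, Ann. Probab., 38(2010), 1672–1689.

[12] Huang, H., LASSO risk and phase transition under dependence, Electron. J. Stat., 16(2022), 6512–6552.

[13] Kabashima, Y., T. Wadayama, and T. Tanaka, A typical reconstruction limit for compressed sensing based on $L_p$-norm minimization, J. Stat. Mech., (2009), L09003.

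[14] Lewis, D. R., Finite dimensional subspaces of $L_p$, Studia Math., 63(1978), 207–212.

[15] Monajemi, H., S. Jafarpour, M. Gavish, Stat 330/CME 362 Collaboration, and D. L. Donoho, Deterministic matrices matching the compressed sensing phase transitions of Gaussian random matrices, Proc. Natl. Acad. Sci. USA, 110(2013), 1181–1186.

[16] Oymak, S. and J. A. Tropp, Universality laws for randomized dimension reduction, with applications, Inf. Inference, 7(2018), 337–446.

[17] Plefka, T., Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model, J. Phys. A, 15(1982), 1971–1978.

[18] Slepian, D., On the symmetrized Kronecker power of a matrix and extensions of Mehler's formula for Hermite polynomials, SIAM J. Math. Anal., 3(1972), 606–616.

[19] Stojnic, M., Various thresholds for $\ell_1$-optimization in compressed sensing, arXiv:0907.3666.

[20] Takeda, K. and Y. Kabashima, Statistical mechanical analysis of compressed sensing utilizing correlated compression matrix, Proc. IEEE Int. Symp. Inf. Theory, 2010.

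[21] Zhou, Q., Monte Carlo simulation for Lasso-type problems by estimator augmentation, J. Amer. Statist. Assoc., 109(2014), 1495–1516.
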